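# Confidence from Risk Aversion: Admissible Policy Choice with Gaussian Estimates and Convex Menus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker chooses from a compact convex menu of policies. Welfare is linear in an unknown vector, which is estimated with Gaussian error of known covariance. I show that if her absolute risk aversion is at least $a>0$, then every admissible rule can be evaluated on the data it used, with no simultaneous band and no sample split. The welfare of the selected policy has an unbiased estimator with mean squared error at most $\sigma^2+w/a$, where $\sigma$ is the largest standard error on the menu and $w$ is the expected largest estimation error. Any rule can therefore be replaced by one that has this guarantee and at least the same expected utility in every state. When $aw$ is large, finite-sample confidence intervals have expected length of order $\sigma+\sqrt{w/a}$, and this order is sharp in the worst case over menus. For an unrestricted budget allocation under constant absolute risk aversion $a$, the exact bias correction is (number of funded programs $-\,1)/a$, whichever admissible rule is used.

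**Keywords:** admissibility, budget allocation, risk aversion, winner's curse

**JEL classification codes:** C13, C44, D81.

## 1. Introduction

A decision maker (DM) uses noisy estimates to divide a budget among programs, or to assign treatments to groups. She must then report how much welfare her choice delivers. Because she favors options whose estimates happen to be high, the estimated welfare of her choice overstates its true welfare. Can she report accurately without making a worse decision?

Chernozhukov, Lee, Rosen, and Sun (2026), henceforth CLRS, propose to maximize a lower confidence band that covers all policies at once. Their rule, PoLeCe, deducts $q$ standard errors from each estimate, where $q$ is the simultaneous critical value. With $J$ independently estimated programs and a divisible budget, $q$ grows like $\sqrt J$, so the report can lie far below the welfare delivered. The choice is also dictated by $q$ rather than by the DM's preferences and beliefs. Holding out part of the sample gives an accurate report, but then the choice uses less data.

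CLRS also observe that a risk-averse DM has her own reason to avoid imprecisely estimated policies. This paper shows that risk aversion by itself supplies a reporting guarantee. I work in their Gaussian allocation model, with known covariance, linear welfare, and any compact convex menu. The DM maximizes expected utility, and her absolute risk aversion is at least $a>0$.

The main result covers every admissible rule, including Bayes rules for sparse, hierarchical, or misspecified priors. For each such rule, the welfare of the selected policy has an unbiased estimator with root mean squared error at most

$$
\bar s\,\sqrt{1+\frac{q+1}{k}},\qquad k=a\bar s. \tag{1}
$$

Here $\bar s$ is the root mean square standard error of the selected policy, and $k$ measures risk aversion on that scale. For fixed $k>0$, the cost of selection is of order $\sqrt q$ standard errors instead of $q$. If $k$ is of order $q$, which is the degree of caution built into PoLeCe, the cost is a constant number of standard errors however large the menu. Confidence intervals accompany the estimator. Since every rule is weakly dominated by an admissible one, the guarantee costs no expected utility in any state.

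To illustrate, suppose a budget can be divided freely and absolute risk aversion equals $a$. Then every admissible rule satisfies

$$
\mathrm E[\text{estimated welfare}-\text{true welfare}]
=\frac{\mathrm E[\text{number of funded programs}]-1}{a}. \tag{2}
$$

This holds at every value of the true returns and for every positive definite covariance matrix. An auditor can thus remove the winner's curse without knowing the DM's prior.

The bound on interval length is sharp in the worst case. Both risk aversion and divisibility are needed: without either, an admissible rule may require intervals of the same order of length as a simultaneous band.

Three literatures are closely related. The first concerns inference after selection. Andrews, Kitagawa, and McCloskey (2024) and Taylor, Loftus, and Tibshirani (2016) condition on selection events. Zrnic and Fithian (2024) localize the simultaneous correction. Rasines and Young (2023) and Bastani, Bastani, and McLaughlin (2025) reserve information for evaluation. Andrews and Chen (2026) show that optimizing over confidence sets is essentially complete when decisions are ranked by their guarantees. Here decisions are ranked by expected utility, and the guarantee is a consequence.

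The second literature corrects in-sample performance using the identity of Stein (1981). Gupta and Rusmevichientong (2021) apply it to linear optimization. Gupta, Huang, and Rusmevichientong (2024) and Iyengar, Lam, and Wang (2023) develop related corrections. Bellec and Zhang (2021) bound the variance of Stein's correction, in particular for convex penalized least squares. For Euclidean projections on polyhedra, the correction counts the dimension of a face (Meyer and Woodroofe, 2000). I use Stein's correction, together with the Gaussian change of variables familiar from Ramer (1974). The new step is to show that risk aversion makes these tools effective for all admissible rules, without any smoothness assumption on the rule.

The third literature concerns risk-averse choice. Manski and Tetenov (2007) study admissible rules for a risk-averse planner with two treatments. Breon-Drish (2015) and Chabakauri, Yuan, and Zachariadis (2022) use the fact that, with exponential utility and exponential-family signals, unconstrained asset demand is linear in the signal under general payoff distributions. Lemma 1 below is a counterpart of that fact for constrained choice and general utility.

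Section 2 sets out the model and the main idea. Section 3 states the guarantees and the lower bound. Section 4 discusses implementation, and Section 5 concludes. All proofs are in the appendix.

## 2. Risk-Averse Policy Choice

### 2.1 Setting

The menu $\Pi\subset\mathbb R^J$ is compact and convex and contains a nonzero policy. Policy $\pi$ has welfare $V(\pi)=\pi^\top R$. The DM observes $\widehat R\sim N(R,\Sigma)$, with $\Sigma$ known and positive definite. Examples of menus are the simplex of budget shares and the set of fractional assignments over a finite class of treatment rules.

Put $X=\Sigma^{-1/2}\widehat R$ and $\theta=\Sigma^{-1/2}R$, and replace each policy $\pi$ by $\Sigma^{1/2}\pi$. Without loss of generality, welfare, its estimate, and its standard error are then

$$
V(\pi)=\pi^\top\theta,\qquad \widehat V(\pi)=\pi^\top X,\qquad s(\pi)=\|\pi\|,
$$

where $X=\theta+Z$ and $Z\sim N(0,I_J)$. Define

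$$
\sigma=\max_{\pi\in\Pi}s(\pi),\qquad w=\mathrm E\max_{\pi\in\Pi}\pi^\top Z .
$$

At a fixed confidence level, a simultaneous band of constant width around $\widehat V$ has width of order $\sigma+w$. If $\Pi$ is the convex hull of $p$ policies, then $w\le\sigma\sqrt{2\log p}$.

### 2.2 Admissible Rules

The DM entertains a set of states $\Theta\subseteq\mathbb R^J$, which need not be convex. Her utility from welfare $v$ in state $\theta$ is $u(v,\theta)$. Dependence on $\theta$ allows utility to be a function of regret. Primes denote derivatives in $v$.

**(U)** The set $\Theta$ spans $\mathbb R^J$. The function $u$ is continuous on $\mathbb R\times\Theta$ and twice continuously differentiable in $v$. For some $a>0$,

$$
u'(\pi^\top\theta,\theta)>0
\quad\text{and}\quad
-u''(\pi^\top\theta,\theta)\ge a\,u'(\pi^\top\theta,\theta)
\qquad\text{for all }\pi\in\Pi,\ \theta\in\Theta .
$$

The leading case is constant absolute risk aversion (CARA), $u(v,\theta)=-e^{-av}$.

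A *rule* is a measurable map $\delta:\mathbb R^J\to\Pi$. Its expected utility is

$$
W_\theta(\delta)=\mathrm E_\theta\, u(\delta(X)^\top\theta,\theta).
$$

One rule *weakly dominates* another if its expected utility is at least as high at every $\theta\in\Theta$. A rule is *admissible* if no rule weakly dominates it with strict inequality somewhere. By Jensen's inequality, a randomized rule is weakly dominated by its conditional mean given $X$. This covers rules based on sample splitting.

A Bayes rule with finite Bayes value is admissible if its prior is not concentrated on a proper subspace, because it is then unique. For example, under CARA with $\Theta=\mathbb R^J$, the prior $N(0,I_J)$ gives the mean–variance rule

$$
\pi^\circ=\arg\max_{\pi\in\Pi}\{\widehat V(\pi)-a\,s(\pi)^2/2\}. \tag{3}
$$

As CLRS note, this rule selects the point on their efficient frontier with penalty $a\,s(\pi^\circ)$ per standard error. Other priors can give very different rules.

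### 2.3 Marking Down the Estimates

Suppose a Bayesian DM sees $x$ and chooses $\pi$. Her first-order condition weights each state $\theta$ by a term that does not depend on $(x,\pi)$, multiplied by

$$
e^{\theta^\top x}\,u'(\pi^\top\theta,\theta).
$$

Now mark the estimates down to $x-\lambda\pi$, and multiply marginal utility by $e^{\lambda v}$. The two changes cancel in this product. The second change lowers absolute risk aversion by exactly $\lambda$. Hence a less risk-averse DM who is shown the marked-down estimates makes the same choice.

If $\lambda<a$, the second DM is still risk averse, so her choice is unique. We can then recover $\pi$, and with it $x$, from the marked-down estimates. Marking down is therefore a change of variables on the sample space. It multiplies the Gaussian density by

$$
\exp\{\lambda[\widehat V(\pi)-V(\pi)]-\lambda^2s(\pi)^2/2\}.
$$

This factor depends on $\theta$ only through the welfare of the selected policy, which is what makes inference possible.

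## 3. Formal Guarantees

### 3.1 The Winner's Curse of an Admissible Rule

Write $\widehat\pi$ both for a rule and for its value at $X$. A function $D$ is the *divergence* of $\widehat\pi$ if $\int\widehat\pi^\top\nabla f=-\int Df$ for every smooth, compactly supported $f$. For a locally Lipschitz rule, $D$ is the trace of the Jacobian. Define

$$
\widetilde V=\widehat V(\widehat\pi)-D(X),\qquad
\omega^2=s(\widehat\pi)^2+D(X)/a,\qquad
\bar\omega^2=\sigma^2+w/a .
$$

**Proposition 1** (Evaluation of Admissible Rules). *Suppose (U) holds and $\widehat\pi$ is admissible. Then $\widehat\pi$ has a divergence $D$ with $0\le D\le J/a$. For every $\theta\in\mathbb R^J$ and every real $\lambda<a$,*

$$
\mathrm E_\theta\Big[\exp\Big\{\lambda\big[\widehat V(\widehat\pi)-V(\widehat\pi)\big]-\frac{\lambda^2s(\widehat\pi)^2}{2}\Big\}\Big(1-\frac\lambda a\Big)^{aD(X)}\Big]\le1. \tag{4}
$$

*Moreover,*

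$$
\mathrm E_\theta[\widetilde V-V(\widehat\pi)]=0,\qquad
\mathrm E_\theta[(\widetilde V-V(\widehat\pi))^2]\le \mathrm E_\theta\,\omega^2\le\bar\omega^2 . \tag{5}
$$

If $s(\widehat\pi)$ and $D$ were constants, (4) would compare the estimation error with a normal variable plus an independent gamma variable of mean $D$ and variance $D/a$. The winner's curse may be large, but it is then mostly observable.

The conclusions hold for all $\theta\in\mathbb R^J$, including states outside $\Theta$. The DM may assume sparsity or smoothness when she chooses, and her report remains valid if the assumption is wrong.

To obtain (1), let $S=\sup_{\pi\in\Pi\setminus\{0\}}\pi^\top Z/\|\pi\|$. The critical value $q$ is a quantile of $S$ at a level above one half. Since $S$ is 1-Lipschitz in $Z$ and has a nonnegative median, Gaussian concentration gives $(\mathrm E S_+^2)^{1/2}\le q+1$. With $\bar s^2=\mathrm E_\theta s(\widehat\pi)^2$, unbiasedness and the Cauchy–Schwarz inequality give

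$$
\mathrm E_\theta D=\mathrm E_\theta\,\widehat\pi^\top Z\le(q+1)\bar s .
$$

Substituting this into $\mathrm E_\theta\,\omega^2$ yields (1).

### 3.2 Reporting Guarantees

**Proposition 2** (Confidence without Loss of Expected Utility). *Suppose (U) holds. Every rule, randomized or not, is weakly dominated by an admissible rule. Every admissible rule $\widehat\pi$ satisfies*

$$
\Pr\nolimits_\theta\{|\widetilde V-V(\widehat\pi)|\le H\}\ge1-\alpha
\qquad\text{for all }\theta\in\mathbb R^J
$$

*for any $\alpha\in(0,1)$ and either of the following choices of $H$.*

*(i) With $t=\log(2/\alpha)$,*

$$
H=\sqrt{t/2}\,\big(\bar\omega+\omega^2/\bar\omega\big)+t/a,
\qquad\text{for which}\qquad
\mathrm E_\theta H\le\sqrt{2t(\sigma^2+w/a)}+t/a .
$$

*(ii) With $j=\lceil\log_2(2+a\omega)\rceil$ and $\ell=\log\{2j(j+1)/\alpha\}$,*

$$
H=3\big(\omega\sqrt\ell+\ell/a\big).
$$

When $aw\ge1$ and $\alpha$ is fixed, the expected length in (i) is of order $\sigma+\sqrt{w/a}$. This is much smaller than the width of a simultaneous band whenever $w$ is large relative to both $\sigma$ and the risk tolerance $1/a$. The interval in (ii) uses no measure of the size of the menu.

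### 3.3 Polyhedral Menus

When the menu is a polytope, a guarantee can be computed without knowing the rule. Let $r(\pi)$ be the dimension of the smallest face of $\Pi$ containing $\pi$. On the simplex of budget shares, $r(\pi)$ is the number of funded programs minus one.

**Proposition 3** (Counting Funded Programs). *Suppose (U) holds, $\Pi$ is a polytope, and $\widehat\pi$ is admissible.*

*(i) Almost everywhere, $D\le r(\widehat\pi)/a$. For each fixed $\lambda\in(0,a)$ and every $\theta\in\mathbb R^J$, with probability at least $1-\alpha$,*

$$
V(\widehat\pi)\ge\widehat V(\widehat\pi)-\frac{\lambda\, s(\widehat\pi)^2}{2}
-\frac{\log(1/\alpha)-r(\widehat\pi)\log(1-\lambda/a)}{\lambda}. \tag{6}
$$

*(ii) Under CARA with coefficient $a$, $D=r(\widehat\pi)/a$ almost everywhere. Both (4) and the first inequality in (5) are then equalities.*

Part (ii) gives (2). By completeness of the normal family, $\widehat V(\widehat\pi)-r(\widehat\pi)/a$ is the only function of $X$, up to null sets, that is unbiased for $V(\widehat\pi)$.

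Part (i) also limits how little a risk-averse DM can diversify. On the simplex, the expected number of funded programs must be at least one plus $a$ times the expected winner's curse.

### 3.4 A Matching Lower Bound

Consider $m$ groups with $p$ treatments each, and allow fractional assignment within groups. The menu is a product of $m$ simplices, and the estimates $X_{gj}\sim N(\theta_{gj},1)$ are independent. Thus $\sigma=\sqrt m$. Take $\Theta=\mathbb R^{mp}$.

Given a prior, the posterior certainty equivalent of a CARA DM is

$$
\mathrm{CE}(\pi\mid X)=-a^{-1}\log \mathrm E[e^{-aV(\pi)}\mid X].
$$

In this subsection I also allow $a=0$. Utility is then linear, $\mathrm{CE}$ is the posterior mean, and (3) is empirical welfare maximization.

**Proposition 4** (Sharpness). *There are universal constants $c>0$ and $m_0$ with the following property. For every $m\ge m_0$ and $b\ge1$, there are a number of treatments $p$ and a prior such that $c\,mb\le w\le4mb$ and, for every $a\in[0,1/b]$:*

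*(i) The rule $\pi^\circ$ in (3) is the unique Bayes rule up to null sets, and hence is admissible.*

*(ii) Let $\widehat\pi$ be any rule, and let $I$ be any interval that covers $V(\widehat\pi)$ with probability at least $1/2$ at every $\theta$. Then, averaging over the prior and the data,*

$$
\mathrm E\,\mathrm{length}(I)\ge c\,b\sqrt m
\qquad\text{or}\qquad
\mathrm E[\mathrm{CE}(\pi^\circ\mid X)-\mathrm{CE}(\widehat\pi\mid X)]\ge c\,mb .
$$

A rule that weakly dominates $\pi^\circ$ is also Bayes, so it must satisfy the first alternative. At $a=1/b$ we have $\bar\omega\le\sqrt5\,b\sqrt m$. Hence the length in Proposition 2(i) is optimal up to a constant. A rule with a much shorter interval gives up a certainty equivalent of order $w$.

In these examples $aw$ is of order $m$ and $w/(a\sigma^2)$ is of order $b^2$. Up to constants, they cover the whole range in which $aw$ is large and $w/a\ge\sigma^2$. When $w/a\le\sigma^2$, the bound $\bar\omega$ is of order $\sigma$, which is needed even for a single policy.

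Taking $m=m_0$ and $a=0$ shows that risk aversion is necessary. The interval must then have length of order $w$, while $w/\sigma\to\infty$ as $b\to\infty$. Divisibility is necessary too. If each group must receive a single treatment, the Bayes rule for this prior is empirical welfare maximization for every $a$, and the same lower bound applies.

## 4. Implementation and Illustration

The dominating rule in Proposition 2 comes from a compactness argument. In practice the DM can start from a prior, as follows.

1. *Choosing the policy.* Fix the utility function and the prior before seeing the data. Maximize posterior expected utility, which is a concave program.
2. *Computing the correction.* Under CARA on a polytope, set $D=r(\widehat\pi)/a$. For other utilities on a polytope and a finitely supported prior, take the trace in (7) below.
3. *Reporting.* Report $\widetilde V$ with an interval from Proposition 2, or use (6). To compare $N$ admissible rules fixed in advance, replace $\alpha$ by $\alpha/N$.

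For a sense of magnitudes, take $\lambda=a/2$ in (6) and write $\widehat k=a\,s(\widehat\pi)$. The number of standard errors deducted is

$$
\widehat k/4+2\{\log(1/\alpha)+r(\widehat\pi)\log2\}/\widehat k .
$$

If $\alpha=0.05$, three programs are funded, and $\widehat k=3$, this is about $3.7$ whatever the number of candidates. The critical value of CLRS is $3.19$ for their eight adult programs, so there is no gain at that scale. For 172 independent programs, the size of the library they draw on, it would be about $10.5$.

The gap can be much larger in treatment assignment. Take $m$ groups with two treatments each and independent estimates of unit variance, so that $w=m/\sqrt{3.14159\ldots}$. A simultaneous band of constant width has width of order $m$. With $a=1$, the welfare of any admissible rule can be estimated with root mean squared error below $1.26\sqrt m$. An independent replication of the entire experiment would evaluate a deterministic assignment with standard error $\sqrt m$.

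## 5. Conclusion

With Gaussian estimates, linear welfare, and a compact convex menu, a risk-averse DM need not sacrifice expected utility to obtain a reporting guarantee. Every admissible rule carries one. Its precision is governed by her risk tolerance, at a rate that is sharp in the worst case.

The analysis takes the covariance as known. If the distribution of the estimates is within $\varepsilon$ of the Gaussian model in total variation, each coverage probability falls by at most $\varepsilon$. I do not establish validity under the weaker approximation over rectangles that CLRS use, or under partial identification.

## Appendix A. Proofs

I use four facts about locally Lipschitz maps (Evans and Gariepy, 2015).

- They are differentiable almost everywhere (a.e.).
- The a.e. derivative is the distributional derivative.
- The derivative vanishes a.e. on each level set.
- If $T$ is a locally Lipschitz bijection of $\mathbb R^J$, then $\int f(T(x))\,|\det\nabla T(x)|\,dx=\int f$ for Borel $f\ge0$.

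Call a prior *simple* if it puts positive masses $\mu_i$ on finitely many points $\theta_i\in\Theta$ that span $\mathbb R^J$. Write $u_i=u(\cdot,\theta_i)$ and $c_i=\mu_ie^{-\|\theta_i\|^2/2}$. The Bayes rule $\pi_0(x)$ maximizes $\sum_ic_ie^{\theta_i^\top x}u_i(\pi^\top\theta_i)$ over $\Pi$. With derivatives evaluated at $\pi_0(x)^\top\theta_i$, define the positive definite matrices

$$
C=\sum_ic_ie^{\theta_i^\top x}u_i'\,\theta_i\theta_i^\top,\qquad
Q=-\sum_ic_ie^{\theta_i^\top x}u_i''\,\theta_i\theta_i^\top .
$$

**Lemma 1** (Bayes Rules). *Under (U), the Bayes rule $\pi_0$ for a simple prior is unique and locally Lipschitz. Let $M$ be its Jacobian.*

*(a) For every $\lambda<a$, the map $T_\lambda(x)=x-\lambda\pi_0(x)$ is a bijection of $\mathbb R^J$ with a locally Lipschitz inverse.*

*(b) Almost everywhere, the eigenvalues of $M$ are real and lie in $[0,1/a]$.*

*(c) Suppose $\Pi$ is a polytope, and let the columns of $A$ be a basis for the directions of the smallest face containing $\pi_0(x)$. Then a.e.*

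$$
M=A(A^\top QA)^{-1}A^\top C, \tag{7}
$$

*with $M=0$ if the face is a vertex. Under CARA, $r(\pi_0(x))$ eigenvalues equal $1/a$ and the rest are zero.*

**Proof of Lemma 1.** For $\lambda<a$, define

$$
u_{i,\lambda}(v)=u_i(0)+\int_0^vu_i'(z)e^{\lambda z}\,dz,\qquad
G_\lambda(\pi,y)=\sum_ic_ie^{\theta_i^\top y}u_{i,\lambda}(\pi^\top\theta_i).
$$

At $v=\pi^\top\theta_i$ with $\pi\in\Pi$, condition (U) gives

$$
u_{i,\lambda}''(v)\le-(a-\lambda)u_i'(v)e^{\lambda v}<0 .
$$

The $\theta_i$ span $\mathbb R^J$, so $G_\lambda(\cdot,y)$ is strongly concave on $\Pi$, uniformly for $y$ in a compact set. Let $\pi_\lambda(y)$ be its unique maximizer, and let $g_\lambda$ be its gradient in $\pi$. Then $\pi=\pi_\lambda(y)$ if and only if $g_\lambda(\pi,y)$ lies in the normal cone of $\Pi$ at $\pi$.

Take $y,\tilde y$ in a compact set, with maximizers $\pi,\tilde\pi$. Strong concavity and the two first-order conditions give, for some $\eta>0$,

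$$
\eta\|\pi-\tilde\pi\|^2
\le\{g_\lambda(\tilde\pi,y)-g_\lambda(\pi,y)\}^\top(\pi-\tilde\pi)
\le\{g_\lambda(\tilde\pi,y)-g_\lambda(\tilde\pi,\tilde y)\}^\top(\pi-\tilde\pi).
$$

Since $g_\lambda$ is locally Lipschitz in $y$, uniformly over $\Pi$, the map $\pi_\lambda$ is locally Lipschitz. The case $\lambda=0$ is the Bayes rule.

(a) Direct calculation gives

$$
g_\lambda(\pi,y)=\sum_ic_ie^{\theta_i^\top(y+\lambda\pi)}u_i'(\pi^\top\theta_i)\,\theta_i=g_0(\pi,y+\lambda\pi).
$$

Thus $\pi=\pi_\lambda(y)$ if and only if $\pi=\pi_0(y+\lambda\pi)$. It follows that $y\mapsto y+\lambda\pi_\lambda(y)$ is a two-sided inverse of $T_\lambda$.

(b) By the envelope theorem, $x\mapsto\max_\pi G_0(\pi,x)$ has gradient

$$
\sum_ic_ie^{\theta_i^\top x}u_i(\pi_0(x)^\top\theta_i)\,\theta_i .
$$

This gradient is locally Lipschitz, so its derivative is symmetric a.e. That derivative equals

$$
\sum_ic_ie^{\theta_i^\top x}u_i(\pi_0(x)^\top\theta_i)\,\theta_i\theta_i^\top+CM .
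$$

Hence $CM$ is symmetric. So $M$ is similar to the symmetric matrix $C^{-1/2}(CM)C^{-1/2}$ and has real eigenvalues.

By (a), $I_J-\lambda M$ is nonsingular for every $\lambda<a$ wherever $M$ exists. A nonzero eigenvalue $d$ must therefore satisfy $1/d\ge a$, that is, $0<d\le1/a$.

(c) Fix one of the finitely many faces, and consider the set of $x$ for which $\pi_0(x)$ lies in its relative interior. On this set, the component of $\pi_0(x)$ orthogonal to the columns of $A$ is constant, and $A^\top g_0(\pi_0(x),x)=0$. Differentiate both relations a.e. on the set. The range of $M$ lies in the range of $A$, and $A^\top(C-QM)=0$. These two facts give (7). Under CARA, $Q=aC$, so $aM$ is idempotent with rank equal to the dimension of the face. ∎

The next lemma is a version of the classical complete class theorem (Wald, 1950; Brown, 1986). I include a proof for the present setting.

**Lemma 2** (Complete Class). *Under (U), every rule is weakly dominated by an admissible rule. Every admissible rule is an a.e. limit of Bayes rules for simple priors.*

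**Proof of Lemma 2.** Let $\gamma=N(0,I_J)$. The rules form a closed, bounded, convex subset $\mathcal D$ of $L^2(\gamma;\mathbb R^J)$, so $\mathcal D$ is weakly compact. Each $W_\theta$ is bounded, concave, and norm continuous on $\mathcal D$, and hence weakly upper semicontinuous. For a fixed rule, $W_\theta$ is continuous in $\theta\in\Theta$ by dominated convergence. Choose a dense sequence $(\theta_i)$ in $\Theta$ whose first $J$ terms span $\mathbb R^J$, and write $W_i=W_{\theta_i}$.

The rules that weakly dominate a given rule form a nonempty, weakly compact set. Choose $\varepsilon_i>0$ with $\sum_i\varepsilon_i\sup_{\mathcal D}|W_i|<\infty$, and maximize $\sum_i\varepsilon_iW_i$ over this set. The maximizer is admissible, because a strict improvement at some $\theta$ would, by continuity, be strict at some $\theta_i$.

Now let $\widehat\pi$ be admissible. For $n\ge J$, let $\delta_n$ minimize

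$$
\delta\mapsto\sum_{i\le n}\exp\{n[W_i(\widehat\pi)-W_i(\delta)]\}
$$

over $\mathcal D$. The minimum is at most $n$, so

$$
W_i(\delta_n)\ge W_i(\widehat\pi)-(\log n)/n\qquad\text{for }i\le n. \tag{8}
$$

Let $\mu_i$ be proportional to the $i$th summand at $\delta_n$. Suppose some $\delta$ had $\sum_i\mu_iW_i(\delta)>\sum_i\mu_iW_i(\delta_n)$. By concavity of the $W_i$, a small step from $\delta_n$ toward $\delta$ would lower the objective. Hence $\delta_n$ is the Bayes rule for the simple prior $\mu$.

Put $\bar\delta_n=(\delta_n+\widehat\pi)/2$. Each $u_i$ is strongly concave on the relevant compact range, so there are $\eta_i>0$ with

$$
W_i(\bar\delta_n)\ge\tfrac12\{W_i(\delta_n)+W_i(\widehat\pi)\}
+\eta_i\,\mathrm E_{\theta_i}\big[\{(\delta_n-\widehat\pi)^\top\theta_i\}^2\big].
$$

Suppose that for some $i$ the last expectation stays away from zero along a subsequence. By (8) and upper semicontinuity, a weak limit point of $\bar\delta_n$ along that subsequence is at least as good as $\widehat\pi$ at every point of the dense sequence, and strictly better at $\theta_i$. By continuity in $\theta$, this contradicts admissibility.

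So the expectation tends to zero for each $i$. Since $\theta_1,\dots,\theta_J$ span $\mathbb R^J$ and the normal laws are mutually absolutely continuous, $\delta_n\to\widehat\pi$ in $\gamma$-measure. A subsequence converges a.e. ∎

**Proof of Proposition 1.** Take Bayes rules $\delta_n\to\widehat\pi$ a.e. from Lemma 2. Let $M_n$ be their Jacobians and $D_n=\operatorname{tr}M_n\in[0,J/a]$. Along a subsequence, $D_n$ converges weak-star in $L^\infty$ to some $D$ with values in $[0,J/a]$. Passing to the limit in $\int\delta_n^\top\nabla f=-\int D_nf$ shows that $D$ is the divergence of $\widehat\pi$.

Fix $\lambda<a$ and put $\rho=a\log(1-\lambda/a)$. The function $d\mapsto\log(1-\lambda d)$ is concave on $[0,1/a]$, so it lies above its chord $\rho d$. By Lemma 1(b),

$$
\det(I_J-\lambda M_n)\ge e^{\rho D_n}.
$$

By Lemma 1(a) and the change of variables formula, every continuous $f\ge0$ satisfies

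$$
\int f(x-\lambda\delta_n(x))\,e^{\rho D_n(x)}\,dx\le\int f. \tag{9}
$$

Restrict the left integral to a compact set $K$ and use

$$
e^{\rho D_n}\ge e^{\rho D}\{1+\rho(D_n-D)\}.
$$

On $K$, the functions $f(x-\lambda\delta_n(x))e^{\rho D(x)}$ converge boundedly a.e., and hence in $L^1$. The functions $D_n-D$ are bounded and tend weak-star to zero. So the term containing $D_n-D$ vanishes in the limit. Letting $K$ increase to $\mathbb R^J$ gives

$$
\int f(x-\lambda\widehat\pi(x))\,(1-\lambda/a)^{aD(x)}\,dx\le\int f. \tag{10}
$$

Taking $f$ to be the $N(\theta,I_J)$ density gives (4).

Let $\Psi(\lambda)$ be the left side of (4). It is smooth near zero, because $s(\widehat\pi)$ and $D$ are bounded and $|\widehat\pi^\top Z|\le\sigma\|Z\|$. Since $\Psi\le1=\Psi(0)$, we have $\Psi'(0)=0$ and $\Psi''(0)\le0$. With $\zeta=\widetilde V-V(\widehat\pi)$, differentiation gives

$$
\Psi'(0)=\mathrm E_\theta\zeta,\qquad \Psi''(0)=\mathrm E_\theta[\zeta^2-\omega^2].
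$$

Finally, $\mathrm E_\theta D=\mathrm E_\theta\,\widehat\pi^\top Z\le w$, so $\mathrm E_\theta\,\omega^2\le\bar\omega^2$. ∎

**Proof of Proposition 2.** The first claim follows from Jensen's inequality and Lemma 2.

For $z\in(0,1)$, both $\log(1-z)+z$ and $\log(1+z)-z$ are at least $-z^2/\{2(1-z)\}$. Applying (4) at $\pm\lambda$ for $\lambda\in(0,a)$ therefore gives

$$
\mathrm E_\theta\exp\Big\{\pm\lambda\zeta-\frac{\lambda^2\omega^2}{2(1-\lambda/a)}\Big\}\le1 .
$$

Set $1/\lambda=\kappa+1/a$ with $\kappa>0$. By Markov's inequality, for every $t>0$,

$$
\Pr\nolimits_\theta\Big\{|\zeta|>\frac{\omega^2}{2\kappa}+t\Big(\kappa+\frac1a\Big)\Big\}\le2e^{-t}. \tag{11}
$$

Taking $\kappa=\bar\omega/\sqrt{2t}$ and using $\mathrm E_\theta\,\omega^2\le\bar\omega^2$ proves (i).

For (ii), apply (11) with $\kappa_i=2^i/a$ and $t_i=\log\{2i(i+1)/\alpha\}$ for all $i\ge1$. The failure probabilities sum to at most $\alpha$. Outside the failure events, use the least $i$ with $\kappa_i\ge\omega/\sqrt\ell$. Since $\ell>1$, we have $i\le j$ and so $t_i\le\ell$. Also $\kappa_i\le2/a+2\omega/\sqrt\ell$. Hence $|\zeta|\le\frac52\omega\sqrt\ell+3\ell/a$. ∎

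**Proof of Proposition 3.** (i) Fix a face $F$ of dimension $d$ and a closed ball $K$, and let $B=\{x\in K:\widehat\pi(x)\in F\}$. Take $\lambda=-az$ with $z>0$. For $x\in B$, the point $x-\lambda\widehat\pi(x)$ lies in $K+azF$.

Choose a continuous $f$ with values in $[0,1]$ that equals one on $K+azF$ and vanishes outside its unit neighborhood. That neighborhood has volume $O((1+z)^d)$. By (10),

$$
\int_B(1+z)^{aD(x)}\,dx=O((1+z)^d)\qquad\text{as }z\to\infty .
$$

Thus $aD\le d$ a.e. on $B$. Varying $F$ and $K$ gives $aD\le r(\widehat\pi)$ a.e. For $\lambda\in(0,a)$, we may therefore replace $aD$ by $r(\widehat\pi)$ in (4). Markov's inequality gives (6).

(ii) Use the sequence $\delta_n$ from the proof of Proposition 1, and write $r_n=r(\delta_n)$ and $\widehat r=r(\widehat\pi)$. By Lemma 1(c), $aD_n=r_n$ and (9) is an equality.

Each set $\{\pi\in\Pi:r(\pi)\le d\}$ is closed, so $(\widehat r-r_n)_+\to0$ a.e. For compact $K$,

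$$
\int_K|r_n-\widehat r|
=\int_K(r_n-\widehat r)+2\int_K(\widehat r-r_n)_+
\longrightarrow\int_K(aD-\widehat r)\le0 .
$$

So $r_n\to\widehat r$ in $L^1(K)$, and $aD=\widehat r$ a.e. Now take $f$ in (9) to be the $N(\theta,I_J)$ density. Since $\Pi$ is bounded, dominated convergence carries the equality to the limit. Hence $\Psi\equiv1$ and $\Psi''(0)=0$. ∎

**Proof of Proposition 4.** *Step 1: the prior.* Let the $\theta_{gj}$ be independent and take values in $\{0,b\}$, with odds $e^{-3b^2/2}$ in favor of $b$. Write $\Lambda(z)=1/(1+e^{-z})$. Given $X$, the $\theta_{gj}$ are independent, and

$$
\Pr(\theta_{gj}=b\mid X)=\Lambda\big(b(X_{gj}-2b)\big).
$$

Let $\tau$ be the marginal probability that $X_{gj}>2b$, and set $p=\lceil1/\tau\rceil$. With $\phi$ and $\Phi$ the standard normal density and distribution function,

$$
\phi(3b)\le1-\Phi(2b)\le\tau\le1-\Phi(b)\le\tfrac12e^{-b^2/2}.
$$

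Hence $b^2/2\le\log p\le7b^2$. The expected maximum of $p\ge2$ independent standard normals lies between a universal multiple of $\sqrt{\log p}$ and $\sqrt{2\log p}$. The bounds on $w$ follow.

*Step 2: the Bayes rule.* The function $\mathrm{CE}(\cdot\mid X)$ is concave and additively separable, with

$$
\frac{\partial\,\mathrm{CE}}{\partial\pi_{gj}}=b\,\Lambda\big(b(X_{gj}-a\pi_{gj}-2b)\big). \tag{12}
$$

Since $\Lambda$ is strictly increasing, $\pi$ is optimal exactly when, in each group, every treatment with positive weight maximizes $X_{gj}-a\pi_{gj}$. This is also the optimality condition for (3). Its solution is unique for $a>0$ and almost surely unique for $a=0$. This proves (i).

*Step 3: groups with an uncertain leader.* Call a group *good* if one estimate, the leader, lies in $[2b+2/b,\,2b+3/b]$ and all others are at most $2b$.

At $x=2b+z/b$, the marginal density of an estimate is proportional to

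$$
(e^{-2z}+e^{-z})\,e^{-z^2/(2b^2)} .
$$

The integral of this function over $z>0$ is at most $3/2$, and over $[2,3]$ it is at least $e^{-7.5}$. Since $\tau\le1/2$ and $p-1\le1/\tau$, we have $(1-\tau)^{p-1}\ge1/4$. A group is therefore good with probability at least

$$
p\cdot\tfrac23e^{-7.5}\tau\cdot(1-\tau)^{p-1}\ge e^{-10}.
$$

Put $N=e^{-10}m/4$, and choose $m_0$ so that $N\ge200^2$. By Chebyshev's inequality, there are at least $2N$ good groups with probability at least $1-1/N$.

In a good group, $\pi^\circ$ puts all weight on the leader, because its lead exceeds $a$. At $\pi^\circ$, the derivative (12) is at least $b\Lambda(1)>0.7b$ for the leader and at most $b/2$ for the other treatments. There are two possibilities.

- If $\widehat\pi$ gives the leader weight below $1/2$, concavity shows that the certainty equivalent in that group falls by at least $b/10$.
- If the weight is at least $1/2$, the leader contributes at least $b^2\Lambda(3)\Lambda(-3)/4\ge b^2/100$ to the posterior variance of $V(\widehat\pi)$.

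Let $\Delta=\mathrm{CE}(\pi^\circ\mid X)-\mathrm{CE}(\widehat\pi\mid X)$, and let $\varsigma^2$ be the posterior variance of $V(\widehat\pi)$. Every group contributes a nonnegative amount to each. So whenever there are at least $2N$ good groups,

$$
\Delta\ge bN/10\qquad\text{or}\qquad\varsigma\ge b\sqrt N/10 .
$$

*Step 4: coverage.* The Berry–Esseen inequality states that a standardized sum of independent variables has a distribution function within $\varsigma^{-3}\sum_i\mathrm E|\xi_i|^3$ of $\Phi$, where the $\xi_i$ are the centered summands and $\varsigma^2$ is their total variance (Shevtsova, 2010, gives a smaller constant).

Given $X$, the centered summands of $V(\widehat\pi)$ are bounded by $b$, so this distance is at most $b/\varsigma$. The posterior probability that $I$ covers $V(\widehat\pi)$ is therefore at most

$$
\{\mathrm{length}(I)+2b\}/\varsigma .
$$

This is at most $1/5$ if $\varsigma\ge b\sqrt N/10$ and $\mathrm{length}(I)\le b\sqrt N/100$. Averaging the coverage requirement over the prior gives

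$$
\frac12\le\frac1N+\frac15+\Pr\Big(\Delta\ge\frac{bN}{10}\Big)+\Pr\Big(\mathrm{length}(I)>\frac{b\sqrt N}{100}\Big).
$$

One of the two probabilities is at least $1/8$. Hence $\mathrm E\Delta\ge bN/80$ or $\mathrm E\,\mathrm{length}(I)\ge b\sqrt N/800$, which proves (ii). ∎

## References

Andrews, I., and J. Chen (2026): "Certified Decisions," arXiv:2502.17830.

Andrews, I., T. Kitagawa, and A. McCloskey (2024): "Inference on Winners," *Quarterly Journal of Economics*, 139.

Bastani, H., O. Bastani, and B. McLaughlin (2025): "Beating the Winner's Curse via Inference-Aware Policy Optimization," arXiv:2510.18161.

Bellec, P. C., and C.-H. Zhang (2021): "Second-Order Stein: SURE for SURE and Other Applications in High-Dimensional Inference," *Annals of Statistics*, 49.

Breon-Drish, B. (2015): "On Existence and Uniqueness of Equilibrium in a Class of Noisy Rational Expectations Models," *Review of Economic Studies*, 82.

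Brown, L. D. (1986): *Fundamentals of Statistical Exponential Families*. Institute of Mathematical Statistics.

Chabakauri, G., K. Yuan, and K. E. Zachariadis (2022): "Multi-Asset Noisy Rational Expectations Equilibrium with Contingent Claims," *Review of Economic Studies*, 89.

Chernozhukov, V., S. Lee, A. M. Rosen, and L. Sun (2026): "Policy Learning with Confidence," arXiv:2502.10653.

Evans, L. C., and R. F. Gariepy (2015): *Measure Theory and Fine Properties of Functions*, revised edition. CRC Press.

Gupta, V., M. Huang, and P. Rusmevichientong (2024): "Debiasing In-Sample Policy Performance for Small-Data, Large-Scale Optimization," *Operations Research*, 72.

Gupta, V., and P. Rusmevichientong (2021): "Small-Data, Large-Scale Linear Optimization with Uncertain Objectives," *Management Science*, 67.

Iyengar, G., H. Lam, and T. Wang (2023): "Optimizer's Information Criterion: Dissecting and Correcting Bias in Data-Driven Optimization," arXiv:2306.10081.

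Manski, C. F., and A. Tetenov (2007): "Admissible Treatment Rules for a Risk-Averse Planner with Experimental Data on an Innovation," *Journal of Statistical Planning and Inference*, 137.

Meyer, M., and M. Woodroofe (2000): "On the Degrees of Freedom in Shape-Restricted Regression," *Annals of Statistics*, 28.

Ramer, R. (1974): "On Nonlinear Transformations of Gaussian Measures," *Journal of Functional Analysis*, 15.

Rasines, D. G., and G. A. Young (2023): "Splitting Strategies for Post-Selection Inference," *Biometrika*, 110.

Shevtsova, I. G. (2010): "An Improvement of Convergence Rate Estimates in the Lyapunov Theorem," *Doklady Mathematics*, 82.

Stein, C. M. (1981): "Estimation of the Mean of a Multivariate Normal Distribution," *Annals of Statistics*, 9.

Taylor, J., J. Loftus, and R. J. Tibshirani (2016): "Inference in Adaptive Regression via the Kac–Rice Formula," *Annals of Statistics*, 44.

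Wald, A. (1950): *Statistical Decision Functions*. Wiley.

Zrnic, T., and W. Fithian (2024): "Locally Simultaneous Inference," *Annals of Statistics*, 52.
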